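\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}

\usepackage{amsmath,amssymb,bm}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill \IEEEQED\par}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\amax}{\alpha_{\max}}
\newcommand{\amin}{\bar{\alpha}_{\min}}
\newcommand{\Leb}{\mathrm{Leb}}

\title{\LARGE \bf Gradient-Free Nash Equilibrium Seeking in Non-Smooth N-Cluster Games with Arbitrarily Heterogeneous Constant Step-Sizes}
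\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies $N$-cluster games in which the agents can only measure the values of their costs. For a gradient-free tracking algorithm with largest step-size $\amax$ and smoothing parameter $\mu$, Pang and Hu proved a limiting mean-square error $\mathcal{O}(\amax)+\mathcal{O}(\mu)$. They assumed smoothness, convexity, strong monotonicity and nearly equal step-sizes. We prove this bound for the same algorithm when the costs are only locally Lipschitz with linearly growing gradients, and the game is strongly monotone only toward the Nash equilibrium. Every agent may have its own step-size. The ratios between step-sizes are arbitrary and do not enter the bound. With $\nu$-H\"older partial gradients the error is $\mathcal{O}(\amax+\mu^{1+\nu})$. These orders are attained on every network, and the growth exponent cannot be increased. The bounds follow from a more general result: even if the game is monotone nowhere and merely dissipative, the law of the joint action converges to a unique limit, at a linear rate outside one degenerate case. In convex games this limit is an approximate coarse correlated equilibrium.
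\end{abstract}

\section{Introduction}
Many networked systems combine cooperation inside groups with competition between groups. The $N$-cluster game of \cite{Ye2018} models this. Each cluster acts as one player, and its cost is the average of the private costs of its agents. We consider Nash equilibrium (NE) seeking in such games when the agents have access to cost values but not to derivatives.

With exact gradients, linearly convergent algorithms are available for smooth, strongly monotone cluster games \cite{Meng,Zimmermann,Nguyen,PangFull}. Among them, \cite{PangFull} allows each agent its own step-size if the heterogeneity is small. Non-smooth cluster games were treated in \cite{Zeng2019} by continuous-time subgradient dynamics. With cost values only, \cite{Tatarenko} obtained convergence under vanishing step-sizes, and \cite{PangCoal} combined Gaussian smoothing with gradient tracking under a common constant step-size. Smoothing has also been applied to non-smooth games without clusters \cite{PangLim,Xiao}.

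The closest work is that of Pang and Hu \cite{PangHu}, where each cluster has its own constant step-size. Their Theorem~1 gives linear convergence to a mean-square error $\mathcal{O}(\amax)+\mathcal{O}(\mu)$. It requires Lipschitz gradients, convexity of each local cost in its cluster's action, strong monotonicity, and a heterogeneity bound that keeps all step-sizes within a factor of three. Applying it to a smoothed non-smooth game, whose gradients have a Lipschitz constant of order $1/\mu$, would require step-sizes $\mathcal{O}(\mu^2)$ and heterogeneity $\mathcal{O}(\mu)$.

We analyze this algorithm as a Markov chain. That viewpoint has been developed for first-order methods through contraction \cite{Dieuleveut} and through drift and minorization \cite{Yu,Bianchi,Vlatakis,Lotidis}. The second group of works assumes a density or minorization property of the noise. Here no noise is added: the randomness is that of the two-point oracle, whose law depends on the unknown costs and can have atoms. We prove the minorization from the form of the oracle. In doing so we follow the control-model approach of \cite[Ch.~7]{Meyn}, which \cite{Gissler} extended to locally Lipschitz models under a rank condition.

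\textit{Contributions:} 1) We obtain the bound of \cite{PangHu} for the last iterate without smoothness, convexity or a heterogeneity condition, and with monotonicity only toward the NE. The constants are independent of the step-size ratios. The admissible step-sizes do not depend on $\mu$ and include all those of \cite{PangHu}. 2) We show that the law of the joint action converges in every dissipative game with linearly growing gradients, and bound each cluster's incentive to deviate from the limit in terms of its own step-sizes. 3) We determine the worst-case order of the error, $\amax+\mu^{1+\nu}$, from non-smooth ($\nu=0$) to smooth ($\nu=1$) costs, and show that faster growth of the gradients can cause divergence for all step-sizes.

\textit{Notations:} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\one$ for the all-ones vector and $I$ for the identity matrix. Lebesgue measure on the linear space under consideration is $\Leb$, and ``a.e.'' refers to it. For a measure $\pi$ and a Markov kernel $P$, we set $\pi(\phi)=\int\phi\,d\pi$ and $P\phi(w)=\int\phi(w')P(w,dw')$.

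\section{Problem Statement}

\subsection{Problem Formulation}
There are $N\geq2$ clusters, indexed by $i\in\mathcal{N}\triangleq\{1,\ldots,N\}$. Cluster $i$ has agents $\mathcal{V}^i\triangleq\{1,\ldots,n_i\}$, and $n\triangleq\sum_in_i$. Agent $j\in\mathcal{V}^i$ chooses $x^i_j\in\R$ and has a local cost $f^i_j:\R^n\to\R$. The joint action is $\x=(\x^i,\x^{-i})$, where $\x^i\in\R^{n_i}$ is the block of cluster $i$. The cost of cluster $i$ is $f^i\triangleq\frac1{n_i}\sum_jf^i_j$.

\begin{Definition}
A point $\x^*$ is an NE if $\x^{i*}$ minimizes $f^i(\cdot,\x^{-i*})$ over $\R^{n_i}$ for every $i\in\mathcal{N}$.
\end{Definition}

As in \cite{PangHu}, each agent can evaluate its own cost at the current joint action and at a perturbation of it. The agents of cluster $i$ communicate over a digraph with a non-negative weight matrix $\cA^i=[a^i_{jl}]$.

\begin{Assumption}\label{as:graph}
Each digraph is strongly connected, and each $\cA^i$ is doubly stochastic with a positive diagonal.
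\end{Assumption}

It follows that $\delta_i\triangleq1-\|\cA^i-\frac1{n_i}\one\one^\top\|\in(0,1]$ \cite[Lemma~1]{Pu}. The next two assumptions refer to the same point $\x^*\in\R^n$.

\begin{Assumption}\label{as:cost}
Each $f^i_j$ is locally Lipschitz, and there are $G\geq0$ and $L>0$ such that $\|\nabla f^i_j(\x)\|\leq G+L\|\x-\x^*\|$ for all $i,j$ and a.e.\ $\x$.
\end{Assumption}

By Rademacher's theorem, the game mapping $\Phi$ with blocks $\Phi^i\triangleq\nabla_{\x^i}f^i$ is defined a.e.

\begin{Assumption}\label{as:map}
There are $\chi\in(0,L]$ and $\Delta\geq0$ such that, for a.e.\ $\x$,
\begin{align*}
\langle\Phi(\x),\x-\x^*\rangle\geq\chi\|\x-\x^*\|^2-\Delta.
\end{align*}
\end{Assumption}

\begin{Remark}\label{rem:class}
Assumption~\ref{as:map} is a dissipativity condition, called weak quasi-strong monotonicity in \cite{Vlatakis}. With $\Delta>0$ it covers, for example, arbitrary Lipschitz costs plus the terms $\|\x^i\|^2$. The case $\Delta=0$ is that of NE seeking: $\x^*$ is then an NE by Lemma~\ref{lem:smoothed} below. If the $f^i$ are continuously differentiable, it is the only NE, because the inequality then holds everywhere and $\Phi$ vanishes at every NE. A non-smooth game may have others. In \cite{PangHu}, the $\nabla f^i_j$ are $L$-Lipschitz and $\Phi$ is $\chi$-strongly monotone. Those games satisfy our assumptions with the same $L$ and $\chi$, with $\Delta=0$ and $G=\max_{i,j}\|\nabla f^i_j(\x^*)\|$.
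\end{Remark}

The following condition is optional and only sharpens the bound. It asks that each $f^i$ be differentiable in $\x^i$ and that, for some $H\geq0$ and $\nu\in(0,1]$,
\begin{align}
\|\Phi^i(\x^i+\bd,\x^{-i})-\Phi^i(\x)\|\leq H\|\bd\|^\nu+L\|\bd\|,\quad\forall\x\in\R^n,\ \bd\in\R^{n_i}.\label{eq:holder}
\end{align}
The games of \cite{PangHu} satisfy it with $H=0$.

\subsection{Preliminaries}
We use Gaussian smoothing \cite{Nesterov}. Let $\mu>0$, let $\zeta$ be a standard Gaussian vector in $\R^n$, and let $[\zeta]^i$ be its block for cluster $i$. Define $f^i_{j,\mu}(\x)\triangleq\E[f^i_j(\x+\mu\zeta)]$, and form $f^i_\mu$ and $\Phi_\mu$ from these functions as above. The oracle of agent $j\in\mathcal{V}^i$ is
\begin{align}
g^i_j(\x,\zeta)\triangleq h^i_j(\x,\zeta)[\zeta]^i\in\R^{n_i},\qquad h^i_j(\x,\zeta)\triangleq\frac{f^i_j(\x+\mu\zeta)-f^i_j(\x)}{\mu}.\label{eq:oracle}
\end{align}
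Put $G_\mu\triangleq G+L\mu\sqrt{n+4}$ and $M(\x)\triangleq G_\mu+L\|\x-\x^*\|$.

\begin{Lemma}\label{lem:oracle}
Under Assumption~\ref{as:cost}, for all $i,j$ and $\x$,
\begin{enumerate}
\item $\E[g^i_j(\x,\zeta)]=\nabla_{\x^i}f^i_{j,\mu}(\x)=\E[\nabla_{\x^i}f^i_j(\x+\mu\zeta)]$, and this vector has norm at most $M(\x)$;
\item $\E[\|g^i_j(\x,\zeta)\|^2]\leq n_i(n+2)M(\x)^2$ and $|f^i_{j,\mu}(\x)-f^i_j(\x)|\leq\mu\sqrt nM(\x)$.
\end{enumerate}
\end{Lemma}
\begin{Proof}
The a.e.\ gradient of a locally Lipschitz function is its weak gradient, so the identities in 1) follow by Gaussian integration by parts. The same argument for the full gradient gives $\|\nabla f^i_{j,\mu}(\x)\|\leq G+L\|\x-\x^*\|+L\mu\sqrt n\leq M(\x)$.

For 2), integrate this bound along a fixed segment and let the smoothing parameter tend to zero. This gives $|f^i_j(\x+\bd)-f^i_j(\x)|\leq\|\bd\|(G+L\|\x-\x^*\|+L\|\bd\|)$ for all $\x,\bd$. Hence
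\begin{align}
|h^i_j(\x,\zeta)|\leq\|\zeta\|(G+L\|\x-\x^*\|+L\mu\|\zeta\|).\label{eq:h}
\end{align}
The first claim follows from Minkowski's inequality, since $\E[\|\zeta\|^2\|[\zeta]^i\|^2]=n_i(n+2)$ and $\E[\|\zeta\|^4\|[\zeta]^i\|^2]=n_i(n+2)(n+4)$. The second follows from $f^i_{j,\mu}-f^i_j=\mu\E[h^i_j]$.
\end{Proof}

The effect of smoothing is measured by
\begin{align*}
b_\mu\triangleq\sqrt{nN}G_\mu\mu+nNL^2\mu^2/\chi.
\end{align*}
When \eqref{eq:holder} holds, one may use $b_\mu\triangleq n(H\mu^{1+\nu}+L\mu^2)$ instead throughout the paper.

\begin{Lemma}\label{lem:smoothed}
Under Assumptions~\ref{as:cost} and \ref{as:map},
\begin{enumerate}
\item $\langle\Phi_\mu(\x),\x-\x^*\rangle\geq\frac{3\chi}4\|\x-\x^*\|^2-b_\mu-\Delta$ for all $\x$;
\item $f^i(\x^i,\x^{-i*})\to\infty$ as $\|\x^i\|\to\infty$, and $\x^*$ is an NE if $\Delta=0$.
\end{enumerate}
\end{Lemma}
\begin{Proof}
For 1), apply Assumption~\ref{as:map} at $\x+\mu\zeta$ and take expectations:
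\begin{align*}
\langle\Phi_\mu(\x),\x-\x^*\rangle\geq\chi\|\x-\x^*\|^2-\Delta-B,\qquad B\triangleq\mu\sum_i\E[\langle\Phi^i(\x+\mu\zeta),[\zeta]^i\rangle].
\end{align*}
The Cauchy--Schwarz and Young inequalities give $B\leq\mu\sqrt{nN}M(\x)\leq b_\mu+\frac\chi4\|\x-\x^*\|^2$. Under \eqref{eq:holder}, subtract from $\Phi^i(\x+\mu\zeta)$ its value with $[\zeta]^i$ set to zero. That value is independent of $[\zeta]^i$, so $B$ is unchanged, and
\begin{align*}
B\leq\sum_i\E\big[H\mu^{1+\nu}\|[\zeta]^i\|^{1+\nu}+L\mu^2\|[\zeta]^i\|^2\big]\leq n(H\mu^{1+\nu}+L\mu^2).
\end{align*}

For 2), let $\bd$ be a unit vector supported on block $i$. Part 1) gives $s\frac{d}{ds}f^i_\mu(\x^*+s\bd)\geq\frac{3\chi}4s^2-b_\mu-\Delta$. Divide by $s$, integrate over $[s_0,s_1]\subset(0,\infty)$ and let $\mu\to0$ to obtain
\begin{align*}
f^i(\x^*+s_1\bd)-f^i(\x^*+s_0\bd)\geq\tfrac{3\chi}8(s_1^2-s_0^2)-\Delta\ln(s_1/s_0).
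\end{align*}
Taking $s_0=1$ proves the first claim. If $\Delta=0$, letting $s_0\to0$ proves the second.
\end{Proof}

\section{NE Seeking Algorithm for N-Cluster Games}

\subsection{Algorithm}
The update laws are those of \cite{PangHu}, except that the step-size $\alpha^i_j>0$ may now also vary within a cluster. Let the $\zeta^i_{j,t}$ be independent copies of $\zeta$, and let $g^i_{jk,t}$ be the $k$-th entry of $g^i_j(\x_t,\zeta^i_{j,t})$. For $j,k\in\mathcal{V}^i$,
\begin{subequations}\label{eq:alg}
\begin{align}
y^i_{jk,t+1}&=\sum_{l=1}^{n_i}a^i_{jl}y^i_{lk,t}-\alpha^i_j\varphi^i_{jk,t},\qquad x^i_{j,t+1}=y^i_{jj,t+1},\\
\varphi^i_{jk,t+1}&=\sum_{l=1}^{n_i}a^i_{jl}\varphi^i_{lk,t}+g^i_{jk,t+1}-g^i_{jk,t}.
\end{align}
\end{subequations}
The $y^i_{jk,0}$ are arbitrary, $x^i_{j,0}=y^i_{jj,0}$ and $\varphi^i_{jk,0}=g^i_{jk,0}$. If $\x_0$ is chosen differently, as \cite{PangHu} permits, the analysis applies from $t=1$.

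We call the initialization \emph{regular} if, in every cluster where some local cost is a constant function, $y^i_{jk,0}$ does not depend on $j$. In particular, every initialization is regular when no local cost is constant.

Let $\amax^i\triangleq\max_j\alpha^i_j$, $\bar\alpha^i\triangleq\frac1{n_i}\sum_j\alpha^i_j$, $\amax\triangleq\max_i\amax^i$ and $\amin\triangleq\min_i\bar\alpha^i$. Define
\begin{align*}
\theta_i\triangleq\bigg(\frac{15n_i\sqrt{n+2}}{\delta_i^2}+\frac{n+3}2\bigg)\amax^i,\qquad\theta\triangleq\sum_{i=1}^N\theta_i,\qquad\cE\triangleq\frac4\chi\big(4\theta G_\mu^2+b_\mu+\Delta\big).
\end{align*}

\subsection{Main Results}
The main result follows. Its proof is in Sec.~\ref{sec:proof1}.

\begin{Theorem}\label{thm:main}
Let Assumptions~\ref{as:graph}--\ref{as:map} hold. Run \eqref{eq:alg} with any $\mu>0$ and any positive step-sizes such that
\begin{align}
\theta\leq\frac{3\chi}{8L^2}.\label{eq:step}
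\end{align}
There is a probability law $\pi$ on $\R^n$, independent of the initialization, with the following properties.
\begin{enumerate}
\item $\E[\phi(\x_t)]\to\pi(\phi)$ for every continuous $\phi$ of at most quadratic growth, and
\begin{align*}
\lim_{t\to\infty}\E[\|\x_t-\x^*\|^2]\leq\cE.
\end{align*}
If $\Delta=0$ and $\mu\leq1$, then $\x^*$ is an NE and $\cE=\mathcal{O}(\amax)+\mathcal{O}(\mu)$, which improves to $\mathcal{O}(\amax)+\mathcal{O}(\mu^{1+\nu})$ under \eqref{eq:holder}. The implied constants depend only on $n$, the $\delta_i$, $G$, $L$, $\chi$ and $H$.
\item For a regular initialization, there are $C<\infty$ and $\rho\in(0,1)$ such that $|\E[\phi(\x_t)]-\pi(\phi)|\leq C\rho^t$ for all $t$ and all Borel $\phi$ with $|\phi(\x)|\leq1+\|\x-\x^*\|^2$. In particular, $\E[\|\x_t-\x^*\|^2]\leq\cE+C\rho^t$.
\item If $f^i$ is convex in $\x^i$, then for every $\mathbf{a}\in\R^{n_i}$, with $\bar M\triangleq G_\mu+L\sqrt{\cE}$,
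\begin{align*}
\E_{\x\sim\pi}[f^i(\x)-f^i(\mathbf{a},\x^{-i})]\leq\theta_i\bar M^2+\mu\sqrt n\,(2\bar M+L\|\mathbf{a}-\x^{i*}\|).
\end{align*}
\end{enumerate}
\end{Theorem}

\begin{Remark}
By \eqref{eq:step}, $\bar M$ is bounded independently of the step-sizes. Part 3) therefore says that $\pi$ is an approximate coarse correlated equilibrium of a convex game, whatever the value of $\Delta$. On bounded sets of deviations, cluster $i$ can gain only $\mathcal{O}(\amax^i+\mu)$, whichever admissible step-sizes the others use.
\end{Remark}

The constants $C$ and $\rho$ come from a compactness argument. They are not explicit, and may depend on the game, on $\mu$ and on the step-sizes. The next theorem has an explicit rate. The number $V_0$ in it is the initial value of the function \eqref{eq:V}, and equals $\sum_i\|\x^i_0-\x^{i*}\|^2/(2\bar\alpha^i)$ when all $y^i_{jk,0}=x^i_{k,0}$.

\begin{Theorem}\label{thm:rate}
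In the setting of Theorem~\ref{thm:main}, let $q\triangleq1-\chi\amin/4$. For every initialization and $t\geq0$:
\begin{enumerate}
\item $\frac1T\sum_{s=t}^{t+T-1}\E[\|\x_s-\x^*\|^2]\leq2\cE+\amin V_0q^t$ for every integer $T\geq4/(\chi\amin)$.
\item $\E[\|\x_t-\x^*\|^2]\leq(\theta/\amin)\cE+\theta V_0q^t$.
\item Suppose also that $\Phi$ is $\chi$-strongly monotone on a set of full measure, and that each $f^i_j$ is the sum of a function with $L$-Lipschitz gradient and a $K$-Lipschitz function. If $\theta\leq3\chi/(8L_\mu^2)$, where $L_\mu\triangleq L+2K/\mu$, then
\begin{align*}
\E[\|\x_t-\x^*\|^2]\leq2\cE+4\theta(V_0+\cE/\amin)q^t.
\end{align*}
\end{enumerate}
\end{Theorem}

Part 2) is what one gets by iterating the Lyapunov inequality. Its factor $\theta/\amin$ grows with the heterogeneity, and Theorem~\ref{thm:main} removes this factor.

\begin{Remark}
Part 3) with $K=0$ contains \cite[Theorem~1]{PangHu}, including its range of step-sizes. Let $\delta\triangleq\min_i\delta_i$. In the notation of that paper, its hypotheses imply
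\begin{align*}
\amax<\alpha_1\leq\sqrt{\frac{m_1^2m_6}{4nm_3m_4m_{10}}}\leq\frac{\chi\delta^2}{19n^2\sqrt{n+4}\,L^2},
\end{align*}
where we used $m_6\leq\chi$, $n_s\geq n$ and $m_1/\varsigma\leq\delta^2$. Thus $\theta L^2/\chi\leq\frac{15\sqrt{n+2}+(n+3)/2}{19n\sqrt{n+4}}<\frac38$ for all $n\geq2$. Although it is stated as $\mathcal{O}(\mu)$, the smoothing error in the proof of \cite{PangHu} is of order $n^5L^2\mu^2/\chi^2$. Here the corresponding term is $4b_\mu/\chi=4nL\mu^2/\chi$.
\end{Remark}

Finally, neither the orders in Theorem~\ref{thm:main} nor the growth exponent in Assumption~\ref{as:cost} can be improved for this algorithm.

\begin{Theorem}\label{thm:sharp}
\begin{enumerate}
\item Fix networks satisfying Assumption~\ref{as:graph}. There are $c,\alpha_0>0$ such that, for all $\nu\in[0,1]$, $\mu\in(0,1]$ and positive step-sizes with $\amax\leq\alpha_0$, some game satisfies
\begin{align*}
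\lim_{t\to\infty}\E[\|\x_t-\x^*\|^2]\geq c(\amax+\mu^{1+\nu}).
\end{align*}
The game has convex costs and a unique NE, is strongly monotone, and satisfies Assumptions~\ref{as:cost} and \ref{as:map} with $(G,L,\chi,\Delta)=(3,5,1,0)$. If $\nu>0$, it satisfies \eqref{eq:holder} with $H=4$.
\item Let $\kappa>0$. For two one-agent clusters with costs $f^i(\x)=\frac12|x^i_1|^2+|x^i_1|^{2+\kappa}$, we have $\E[\|\x_t\|^2]\to\infty$ for all positive step-sizes, all $\mu>0$ and all initial values.
\end{enumerate}
\end{Theorem}

\section{Convergence Analysis}
After translating the costs and subtracting $x^{i*}_k$ from each $y^i_{jk}$, we may assume $\x^*=\mathbf{0}$. Define the $n_i\times n_i$ matrices $Y^i_t\triangleq[y^i_{jk,t}]$, $\bm\varphi^i_t\triangleq[\varphi^i_{jk,t}]$, $\g^i_t\triangleq[g^i_{jk,t}]$, $\Lambda^i\triangleq\mathrm{diag}(\alpha^i_1,\ldots,\alpha^i_{n_i})$, $J^i\triangleq\frac1{n_i}\one\one^\top$ and $\Pi^i\triangleq I-J^i$. We omit the index $i$ when only one cluster is involved.

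Let $U_0=0$ and $U_{t+1}=\cA U_t+\Pi\g_t$. Since $(I-\cA)\Pi=I-\cA$, induction gives $\bm\varphi_t=\g_t-(I-\cA)U_t$. So \eqref{eq:alg} becomes
\begin{subequations}\label{eq:state}
\begin{align}
Y_{t+1}&=\cA Y_t+\Lambda(I-\cA)U_t-\Lambda\g_t,\\
U_{t+1}&=\cA U_t+\Pi\g_t.
\end{align}
\end{subequations}
Let $\mathcal{W}$ be the linear space of all states $w=(Y^i,U^i)_{i\in\mathcal{N}}$ with $\one^\top U^i=0$. We write \eqref{eq:state} as $W_{t+1}=\sA W_t+\sB\g_t$, where $\sA$ and $\sB$ are linear and $\g_t=(\g^i_t)_{i\in\mathcal{N}}$ is called the input. The action $\x^i$ is the diagonal of $Y^i$. Hence $W_t$ is a time-homogeneous Markov chain, whose kernel we denote by $P$.

With $\tau_i\triangleq10n_i\sqrt{n+2}\,\amax^i/\delta_i^2$, define the following functions of the state:
\begin{align}
\z^i&\triangleq\frac1{n_i}(Y^i+\Lambda^iU^i)^\top\one,\qquad R^i\triangleq\|\Pi^iY^i\|_F+\frac{4\amax^i}{\delta_i}\|U^i\|_F,\nonumber\\
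V^i&\triangleq\frac{\|\z^i\|^2}{2\bar\alpha^i}+\frac{2(R^i)^2}{\delta_i\tau_i},\qquad V\triangleq\sum_{i=1}^NV^i.\label{eq:V}
\end{align}
Note that $\sqrt V$ is a norm on $\mathcal{W}$ and that $\theta_i=\frac32\tau_i+\frac{n+3}2\amax^i$. The use of player-dependent weights goes back to \cite{Rosen}, and $\z^i$ is a virtual iterate in the spirit of \cite{Mania}.

The analysis has three steps: 1) a drift inequality for $V$; 2) a minorization of the kernel, which makes the law of $W_t$ converge; 3) integration of the drift inequality against the limit law. In the last step $V$ cancels, and with it all step-size ratios.

\subsection{Auxiliary Analysis}
We begin with the dynamics of $\z^i$ and $R^i$. For an input $\g$, let $\bar g^i\triangleq\frac1{n_i}\g^{i\top}\one$ be the average of the rows of $\g^i$.

\begin{Lemma}\label{lem:linear}
Under Assumption~\ref{as:graph}, let $w$ be any state and $\g$ any input, and let the subscript $+$ denote evaluation at $\sA w+\sB\g$. Then
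\begin{align*}
\z^i_+=\z^i-\bar\alpha^i\bar g^i,\qquad\|\x^i-\z^i\|\leq R^i,\qquad R^i_+\leq\Big(1-\frac{\delta_i}2\Big)R^i+\frac{5\amax^i}{\delta_i}\|\g^i\|_F.
\end{align*}
\end{Lemma}
\begin{Proof}
By \eqref{eq:state}, $Y_++\Lambda U_+=\cA Y+\Lambda U-\Lambda J\g$. Averaging the rows gives the first relation. The vector $\x^i-\z^i$ is the diagonal of $\Pi Y-J\Lambda U$, which gives the second. For the third, $JU=0$ and $\|I-\cA\|\leq2$ imply
\begin{align*}
\|\Pi Y_+\|_F&\leq(1-\delta_i)\|\Pi Y\|_F+2\amax^i\|U\|_F+\amax^i\|\g^i\|_F,\\
\|U_+\|_F&\leq(1-\delta_i)\|U\|_F+\|\g^i\|_F.
\end{align*}
Add $4\amax^i/\delta_i$ times the second line to the first.
\end{Proof}

The next inequality is stated for general inputs, so that it also applies to the difference of two runs.

\begin{Lemma}\label{lem:onestep}
Under Assumption~\ref{as:graph}, fix a state $w$ and a number $M\geq0$. Suppose the rows $g^i_j$ of a random input are independent, with $\|\E[g^i_j]\|\leq M$ and $\E[\|g^i_j\|^2]\leq n_i(n+2)M^2$. Then
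\begin{align}
\E[(R^i_+)^2]&\leq\Big(1-\frac{\delta_i}2\Big)(R^i)^2+\frac{\delta_i}2\tau_i^2M^2,\label{eq:R}\\
\E[V^i_+]&\leq V^i-\langle\E[\bar g^i],\x^i\rangle-\frac{(R^i)^2}{2\tau_i}+\theta_iM^2.\label{eq:Vi}
\end{align}
\end{Lemma}
\begin{Proof}
Lemma~\ref{lem:linear} bounds $R^i_+$ by a convex combination of $R^i$ and $10\amax^i\delta_i^{-2}\|\g^i\|_F$. Convexity of the square and $\E[\|\g^i\|_F^2]\leq n_i^2(n+2)M^2$ give \eqref{eq:R}.

By independence, $\E[\|\bar g^i\|^2]\leq M^2+n_i^{-2}\sum_j\E[\|g^i_j\|^2]\leq(n+3)M^2$. Hence
\begin{align}
\frac{\E[\|\z^i_+\|^2]-\|\z^i\|^2}{2\bar\alpha^i}&=-\langle\E[\bar g^i],\z^i\rangle+\frac{\bar\alpha^i}2\E[\|\bar g^i\|^2]\label{eq:z}\\
&\leq-\langle\E[\bar g^i],\x^i\rangle+MR^i+\frac{n+3}2\amax^iM^2.\nonumber
\end{align}
We have $MR^i\leq\tau_iM^2/2+(R^i)^2/(2\tau_i)$. By \eqref{eq:R}, the expected increment of the second term of $V^i$ is at most $\tau_iM^2-(R^i)^2/\tau_i$. Adding these bounds gives \eqref{eq:Vi}.
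\end{Proof}

Summing over the clusters yields the drift inequality.

\begin{Lemma}\label{lem:drift}
Under Assumptions~\ref{as:graph}--\ref{as:map} and \eqref{eq:step}, the following hold on $\mathcal{W}$, with $q=1-\chi\amin/4\in(0,1)$:
\begin{align}
&\|\x\|^2\leq\theta V,\qquad(1-q)V\leq\frac\chi4\|\x\|^2+\sum_i\frac{(R^i)^2}{2\tau_i},\label{eq:compare}\\
&PV\leq V-\frac\chi4(\|\x\|^2-\cE),\label{eq:drift1}\\
&P^tV\leq q^tV+(1-q^t)\cE/\amin,\quad t\geq0.\label{eq:drift2}
\end{align}
\end{Lemma}
\begin{Proof}
We have $4\bar\alpha^i/\delta_i\leq\tau_i\leq\theta$, and $\chi\theta\leq3/8$ because $\chi\leq L$. Thus $\|\x^i\|^2\leq2\|\z^i\|^2+2(R^i)^2\leq\theta V^i$. Similarly, $\|\z^i\|^2\leq2\|\x^i\|^2+2(R^i)^2$ gives
\begin{align*}
(1-q)V^i\leq\frac\chi4\|\x^i\|^2+\Big(\frac{\chi\tau_i}4+\frac{\chi\amin}{2\delta_i}\Big)\frac{(R^i)^2}{\tau_i}.
\end{align*}
The bracket is at most $\frac34\chi\theta<\frac12$, which proves \eqref{eq:compare}.

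By Lemma~\ref{lem:oracle}, the oracle satisfies the hypotheses of Lemma~\ref{lem:onestep} with $M=M(\x)$ and $\E[\bar g^i]=\Phi^i_\mu(\x)$. Moreover,
\begin{align*}
\theta M(\x)^2\leq4\theta G_\mu^2+\tfrac43\theta L^2\|\x\|^2\leq4\theta G_\mu^2+\tfrac\chi2\|\x\|^2.
\end{align*}
Summing \eqref{eq:Vi} over $i$ and applying Lemma~\ref{lem:smoothed}-1), we get
\begin{align*}
PV\leq V-\frac\chi4\|\x\|^2-\sum_i\frac{(R^i)^2}{2\tau_i}+\frac\chi4\cE.
\end{align*}
This gives \eqref{eq:drift1}. With \eqref{eq:compare} it gives $PV\leq qV+(1-q)\cE/\amin$, and \eqref{eq:drift2} follows by iteration.
\end{Proof}

We turn to the minorization. An agent with a constant cost has a zero oracle. Let $\mathcal{I}$ be the linear space of inputs in which the rows of all such agents vanish, and let $\g(\x)\in\mathcal{I}$ be the random input generated at $\x$. The next lemma shows that its law has a density component arbitrarily close to zero. No derivative of the oracle needs to be non-degenerate: it is enough that the oracle maps each line through the origin into itself and is locally Lipschitz.

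\begin{Lemma}\label{lem:density}
Under Assumption~\ref{as:cost}, there is $r>0$ with the following property. For every $\epsilon>0$, there are $c>0$ and a non-empty open set $\mathcal{K}\subset\mathcal{I}$ of inputs of norm at most $\epsilon$ such that
\begin{align*}
\mathbb{P}(\g(\x)\in S)\geq c\,\Leb(S)\quad\text{for all Borel }S\subset\mathcal{K}\text{ and all }\|\x\|\leq r.
\end{align*}
\end{Lemma}
\begin{Proof}
The rows are independent, so it suffices to treat one agent with a non-constant cost and then take products. Write $h=h^i_j$ and $\zeta=(u,v)$, where $u=[\zeta]^i$. The oracle is $F_{\x,v}(u)\triangleq h(\x,u,v)u$.

Since the cost is not constant, $h_0\triangleq h(\mathbf{0},u_0,v_0)\neq0$ for some $(u_0,v_0)$. Choose $r>0$ such that $h(\x,u,v)/h_0\geq\frac12$ whenever $\|\x\|$, $\|u-u_0\|$ and $\|v-v_0\|$ are at most $r$. Fix $\eta\in(0,\frac12]$. For such $(\x,u,v)$, the continuous function $s\mapsto s\,h(\x,su,v)/h_0$ is zero at $s=0$ and at least $\frac12$ at $s=1$. It therefore equals $\eta$ at some $s\in(0,1]$, and there $F_{\x,v}(su)=\eta h_0u$. Thus, with $D\triangleq\{u:\|u\|\leq\|u_0\|+r\}$,
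\begin{align*}
F_{\x,v}(D)\supset\mathcal{K}_\eta\triangleq\{\eta h_0u:\|u-u_0\|<r\}\quad\text{whenever }\|\x\|\leq r,\ \|v-v_0\|\leq r.
\end{align*}
These maps have a common Lipschitz constant $\ell$ on $D$. An $\ell$-Lipschitz map in $\R^{n_i}$ enlarges Lebesgue measure by a factor of at most $\ell^{n_i}$. Every Borel $S\subset\mathcal{K}_\eta$ is the image of $D\cap F_{\x,v}^{-1}(S)$, so
\begin{align*}
\Leb(D\cap F_{\x,v}^{-1}(S))\geq\ell^{-n_i}\Leb(S).
\end{align*}
The Gaussian density has a positive lower bound on $D\times\{v:\|v-v_0\|\leq r\}$. Integrating over $v$ gives the required inequality on $\mathcal{K}_\eta$. Finally, the elements of $\mathcal{K}_\eta$ tend uniformly to zero as $\eta\to0$.
\end{Proof}

To transfer this property to the state, let $p\triangleq\dim\mathcal{W}$ and $\cR\triangleq\sum_{k=0}^{p-1}\sA^k\sB\mathcal{I}$. By the Cayley--Hamilton theorem $\sA\cR\subset\cR$, so $P$ restricts to a Markov kernel on $\cR$. We call $w$ a \emph{consensus state} if all $R^i$ vanish, that is, if $U^i=0$ and $Y^i=\one\z^{i\top}$ for all $i$.

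\begin{Lemma}\label{lem:reach}
Under Assumptions~\ref{as:graph}--\ref{as:map},
\begin{enumerate}
\item $V(\sA w)\leq V(w)$, and $\sA^tw$ converges to the consensus state with the same $\z$ as $w$;
\item $\cR$ contains all consensus states and all regular initial states.
\end{enumerate}
\end{Lemma}
\begin{Proof}
Part 1) is Lemma~\ref{lem:linear} with zero input: $\z$ is unchanged and each $R^i$ contracts.

For 2), every cluster has an agent with a non-constant cost, by Lemma~\ref{lem:smoothed}-2). The value of $\z^i$ at $\sB\g$ is $-\bar\alpha^i\bar g^i$, so $\z$ can be given any value by a choice of $\g\in\mathcal{I}$. By 1), every consensus state is then a limit of points $\sA^t\sB\g\in\cR$, and so lies in $\cR$.

The space $\cR$ is a product over the clusters. It remains to show that the factor of a cluster with no constant cost is that cluster's whole state space. Its input is unrestricted, and \eqref{eq:state} gives
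\begin{align*}
\sB\g=(-\Lambda\g,\Pi\g),\qquad\sA\sB\g-\sB(\cA\g)=((I-\cA)\Lambda\g,0).
\end{align*}
Since $\delta_i>0$ and $\Lambda$ is invertible, the range of $(I-\cA)\Lambda$ is $\one^\perp$. Together with the consensus states, the second identity yields all states $(Y,0)$. The first identity then yields all states $(Y,U)$.
\end{Proof}

We can now minorize the kernel on compact sets.

\begin{Lemma}\label{lem:small}
Under Assumptions~\ref{as:graph}--\ref{as:map}, for every compact $\mathcal{C}\subset\cR$ there are an integer $m\geq1$, a constant $c>0$ and a probability measure $\lambda$ on $\cR$ such that $P^m(w,\cdot)\geq c\lambda$ for all $w\in\mathcal{C}$.
\end{Lemma}
\begin{Proof}
We first consider states near the origin. Take $r$ from Lemma~\ref{lem:density}. Choose $\epsilon>0$ and a ball $O=\{V<r_0\}$ so small that $\|\x_t\|\leq r$ for $t\leq p$ along every trajectory that starts in $O$ and has inputs of norm at most $\epsilon$. Take $\mathcal{K}$ and $c$ for this $\epsilon$. By successive conditioning, the law of $(\g_0,\ldots,\g_{p-1})$ dominates $c^p\Leb$ on $\mathcal{K}^p$ for every initial state $w\in O$. Now
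\begin{align*}
W_p=\sA^pw+\sum_{k=0}^{p-1}\sA^{p-1-k}\sB\g_k,
\end{align*}
and the sum defines a linear map of $\mathcal{I}^p$ onto $\cR$. By Fubini's theorem, the image of Lebesgue measure on $\mathcal{K}^p$ under this map dominates a positive multiple of Lebesgue measure on some ball of $\cR$, say of radius $2r_1$. Shrink $O$ so that $\|\sA^pw\|\leq r_1$ on $O$, and let $\lambda$ be uniform on the concentric ball of radius $r_1$. Then, for some $c_1>0$,
\begin{align}
P^p(w,\cdot)\geq c_1\lambda,\qquad w\in O\cap\cR.\label{eq:local}
\end{align}

Next we show that suitable values of the $\zeta^i_{j,t}$ steer any state $w$ into $O$. In cluster $i$, put $\bd\triangleq n_i\z^i/\bar\alpha^i$. If $\bd=\mathbf{0}$, give every agent the direction $\mathbf{0}$. Otherwise let $\zeta(s)$ have block $s\bd$ for cluster $i$ and remaining blocks $-\x^{-i}/\mu$. By Lemma~\ref{lem:smoothed}-2),
\begin{align*}
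\frac1{n_i}\sum_js\,h^i_j(\x,\zeta(s))=\frac s\mu\big(f^i(\x^i+\mu s\bd,\mathbf{0})-f^i(\x)\big)\to\infty\quad\text{as }s\to\infty.
\end{align*}
By the intermediate value theorem, $s\,h^i_j(\x,\zeta(s))=1$ for some $j$ and $s>0$. Give this agent the direction $\zeta(s)$, so that its oracle equals $\bd$, and give the others $\mathbf{0}$. In both cases $\z^i_+=\mathbf{0}$. Do this in all clusters at once, and use zero directions afterwards. The state then tends to the origin by Lemma~\ref{lem:reach}-1).

Let $O_k$ be the set of states that can be steered into $O$ in exactly $k$ steps. The state $W_k$ is continuous in the initial state and the directions, so $O_k$ is open. These sets increase with $k$ because $\sA O\subset O$, and they cover $\mathcal{W}$. Thus $\mathcal{C}\subset O_k$ for some $k$. Continuity and the full support of the Gaussian law give $P^k(w,O)>0$ on $O_k$. By Fatou's lemma, $w\mapsto P^k(w,O)$ is lower semicontinuous, so it has a positive minimum on $\mathcal{C}$. Combining this with \eqref{eq:local} proves the lemma with $m=k+p$.
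\end{Proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}
We use the following form of Harris' theorem.

\begin{Lemma}\label{lem:harris}
(see \cite[Theorem~1.2]{Hairer}) Let $Q$ be a Markov kernel and $V$ a finite non-negative measurable function with $QV\leq\gamma V+(1-\gamma)v$, where $\gamma\in(0,1)$ and $v\geq0$. Suppose $Q(w,\cdot)\geq c\lambda$ whenever $V(w)\leq2v+1$, for some $c>0$ and probability measure $\lambda$. Then $Q$ has a unique invariant probability measure $\tilde\pi$, and $\tilde\pi(V)<\infty$. Moreover, there are $C<\infty$ and $\rho\in(0,1)$ such that $|Q^k\phi-\tilde\pi(\phi)|\leq C\rho^k(1+V)$ for all $k$ and all measurable $\phi$ with $|\phi|\leq1+V$.
\end{Lemma}

Let $v\triangleq\cE/\amin$, and take $m$ from Lemma~\ref{lem:small} for the compact set $\{w\in\cR:V(w)\leq2v+1\}$. By \eqref{eq:drift2}, Lemma~\ref{lem:harris} applies to $Q=P^m$ on $\cR$. The measure $\tilde\pi P$ is also $Q$-invariant, so $\tilde\pi P=\tilde\pi$. Apply the convergence bound to $P^s\phi$ for $0\leq s<m$, noting that $|P^s\phi|\leq(1+v)(1+V)$. With new constants, we obtain
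\begin{align}
|P^t\phi(w)-\tilde\pi(\phi)|\leq C\rho^t(1+V(w)),\qquad w\in\cR,\quad|\phi|\leq1+V.\label{eq:ergodic}
\end{align}
Let $\pi$ be the law of $\x$ under $\tilde\pi$. Integrating \eqref{eq:drift1} and \eqref{eq:drift2} against $\tilde\pi$ gives
\begin{align}
\E_{\x\sim\pi}[\|\x\|^2]\leq\cE,\qquad\tilde\pi(V)\leq v.\label{eq:stationary}
\end{align}
Part 2) now follows from \eqref{eq:ergodic}, Lemma~\ref{lem:reach}-2) and $\|\x\|^2\leq\theta V$.

For part 1), let $W_0$ be arbitrary. We have $W_t-\sA^tW_0\in\cR$, and $\sA^tW_0$ converges to a point of $\cR$ by Lemma~\ref{lem:reach}. So the distance from $W_t$ to $\cR$ is bounded by a deterministic sequence that tends to zero. Also, $\bar V\triangleq\sup_t\E[V(W_t)]<\infty$ by \eqref{eq:drift2}.

Let $\phi$ be continuous on $\mathcal{W}$ with $|\phi|\leq1+V$, and put $D_k\triangleq|P^k\phi-\tilde\pi(\phi)|$. By \eqref{eq:h}, $\|W_k\|$ is bounded by a polynomial in the norms of the directions, locally uniformly in the initial state. Hence $D_k$ is continuous, by dominated convergence. Fix $k$ and $r>0$. On the event $V(W_t)\leq r$, \eqref{eq:ergodic} and uniform continuity on compact sets give $D_k(W_t)\leq C\rho^k(1+V(W_t))+o(1)$, uniformly as $t\to\infty$. On its complement, which has probability at most $\bar V/r$, we use $D_k\leq q^kV+2+2v$. Therefore
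\begin{align*}
\limsup_{t\to\infty}|\E[\phi(W_{t+k})]-\tilde\pi(\phi)|\leq C\rho^k(1+\bar V)+q^k\bar V+(2+2v)\bar V/r.
\end{align*}
The left side does not depend on $k$ or $r$, so it is zero. Together with \eqref{eq:stationary}, Lemma~\ref{lem:smoothed}-2) and the definition of $\cE$, this proves part 1).

For part 3), all expectations are under $\tilde\pi$. By \eqref{eq:stationary}, $\E[M(\x)^2]\leq\bar M^2$. Invariance of the mean of $\z^i$, and integration of \eqref{eq:Vi}, give respectively
\begin{align}
\E[\Phi^i_\mu(\x)]=\mathbf{0},\qquad\E[\langle\Phi^i_\mu(\x),\x^i\rangle]\leq\theta_i\bar M^2.\label{eq:balance}
\end{align}
Smoothing preserves convexity in $\x^i$, so
\begin{align*}
\E[f^i_\mu(\x)-f^i_\mu(\mathbf{a},\x^{-i})]\leq\E[\langle\Phi^i_\mu(\x),\x^i-\mathbf{a}\rangle]\leq\theta_i\bar M^2.
\end{align*}
By Lemma~\ref{lem:oracle}-2) and $M(\mathbf{a},\x^{-i})\leq M(\x)+L\|\mathbf{a}\|$, replacing $f^i_\mu$ by $f^i$ adds at most $\mu\sqrt n(2\bar M+L\|\mathbf{a}\|)$. This proves the theorem.

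\subsection{Proof of Theorem~\ref{thm:rate}}
By \eqref{eq:drift2}, $\E[V(W_t)]\leq q^tV_0+\cE/\amin$. Part 2) follows from $\|\x\|^2\leq\theta V$. Part 1) follows by summing \eqref{eq:drift1}, which gives
\begin{align*}
\frac1T\sum_{s=t}^{t+T-1}\E[\|\x_s\|^2]\leq\cE+\frac4{\chi T}\E[V(W_t)].
\end{align*}

For part 3) we use a synchronous coupling, as in \cite{Dieuleveut}. Let $W'_t$ be a second run with the same directions, started from an independent $W'_0\sim\tilde\pi$. The difference $W_t-W'_t$ obeys \eqref{eq:state} with input rows $g^i_j(\x_t,\zeta^i_{j,t})-g^i_j(\x'_t,\zeta^i_{j,t})$. Condition on the past and put $e\triangleq\|\x_t-\x'_t\|$.

The smooth part of $f^i_j$ contributes at most $Le\|\zeta\|$ to the difference of the two values of $h^i_j$. By the identity in Lemma~\ref{lem:oracle}-1), it contributes at most $Le$ to the norm of the mean of the row. The Lipschitz part contributes at most $2Ke/\mu$ to the former. It contributes at most the same to the latter, since $\E[|\langle\bd,[\zeta]^i\rangle|]\leq1$ for unit vectors $\bd$. So Lemma~\ref{lem:onestep} applies with $M=L_\mu e$.

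Averaging the strong monotonicity inequality over $\zeta$ gives $\langle\Phi_\mu(\x_t)-\Phi_\mu(\x'_t),\x_t-\x'_t\rangle\geq\chi e^2$. Since $\theta L_\mu^2\leq3\chi/8$, summing \eqref{eq:Vi} and using \eqref{eq:compare} yields
\begin{align*}
\E[V(W_t-W'_t)]\leq q^t\E[V(W_0-W'_0)]\leq2q^t(V_0+\cE/\amin).
\end{align*}
Finally, $\|\x_t\|^2\leq2\|\x'_t\|^2+2\theta V(W_t-W'_t)$, and $\E[\|\x'_t\|^2]\leq\cE$ by \eqref{eq:stationary}. This proves part 3).

\section{Worst-Case Examples}
This section proves Theorem~\ref{thm:sharp} with three games. In the first two, $\alpha_0$ is small enough for \eqref{eq:step} to hold with $\chi=1$ and $L=5$, and expectations are under $\tilde\pi$. By Theorem~\ref{thm:main}-1), the limit to be bounded is $\E[\|\x\|^2]$.

\textit{The step-size term.} Let $f^i_j(\x)=\frac12\|\x^i\|^2+x^{i+1}_1$, where cluster $N+1$ means cluster $1$. Then $\Phi(\x)=\Phi_\mu(\x)=\x$, the unique NE is $\mathbf{0}$, and all the conditions of part 1) hold. With $u=[\zeta]^i$, the oracle is
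\begin{align*}
g^i_j=\big(\langle\x^i,u\rangle+\tfrac\mu2\|u\|^2+\xi\big)u,
\end{align*}
where $\xi$ is standard Gaussian and independent of $u$. Its total variance given $\x$ is at least $\E[\xi^2\|u\|^2]=n_i$. Independence of the agents gives $\E[\|\bar g^i\|^2]\geq1$. Integrating \eqref{eq:z} and \eqref{eq:R} against $\tilde\pi$, we find
\begin{align*}
\frac{\bar\alpha^i}2\leq\E[\langle\x^i,\z^i\rangle]\leq\frac32\E[\|\x^i\|^2]+\frac12\E[(R^i)^2]\leq\frac32\E[\|\x^i\|^2]+\frac12\tau_i^2\bar M^2.
\end{align*}
For the cluster that contains the largest step-size, $\bar\alpha^i\geq\amax/n$. Also, $\tau_i^2\bar M^2=\mathcal{O}(\amax^2)$ uniformly in $\mu\leq1$. Hence $\E[\|\x\|^2]\geq\amax/(6n)$ once $\alpha_0$ is small enough.

\textit{The smoothing term.} Put $\epsilon\triangleq\mu^{(1-\nu)/2}\leq1$ and $\beta\triangleq\mu^{(1+\nu)/2}$, so that $\epsilon\beta=\mu$ and $\epsilon\mu^\nu=\beta$. Write $a=x^1_1$ and $b=x^2_1$. Give every agent the $1$-strongly convex cost
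\begin{align*}
f(\x)=\tfrac12\|\x\|^2+\psi(a-\epsilon b)+\psi(-a-\epsilon b),\qquad\psi(s)\triangleq\frac{\max\{s,0\}^{1+\nu}}{1+\nu}.
\end{align*}
For $s\neq0$ we have $0\leq\psi'(s)\leq1+|s|$ and $s\psi'(s)\geq0$. So $\|\nabla f(\x)\|\leq3+5\|\x\|$ and $\langle\nabla f(\x),\x\rangle\geq\|\x\|^2$ a.e. If $\nu>0$, then $|\psi'(s)-\psi'(s')|\leq|s-s'|^\nu$, which gives \eqref{eq:holder} with $H=4$. At an NE, the coordinates other than $a$ and $b$ vanish. So does $a$, because $f$ is even and strictly convex in $a$. Then $b$ minimizes $\frac12b^2+2\psi(-\epsilon b)$, so $b=0$. The unique NE is therefore $\mathbf{0}$.

Let $\tilde a=a+\mu\xi_1$ and $\tilde b=b+\mu\xi_2$, where $\xi_1,\xi_2$ are standard Gaussian and independent of each other and of $\x$. The first identity in \eqref{eq:balance}, in the coordinate $b$, reads
\begin{align*}
\E[b]=\epsilon\,\E[\psi'(\tilde a-\epsilon\tilde b)+\psi'(-\tilde a-\epsilon\tilde b)]\geq\epsilon\,\E[\psi'(|\tilde a|-\epsilon\tilde b)].
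\end{align*}
Given $\x$, the event $\{|\xi_1|\geq2,\ a\xi_1\geq0,\ \xi_2\leq0\}$ has probability greater than $1/100$. If it occurs and $b\leq\beta$, then $|\tilde a|-\epsilon\tilde b\geq\mu$. Thus $\E[b]\geq\frac\beta{100}\mathbb{P}(b\leq\beta)$. If $\mathbb{P}(b\leq\beta)\geq\frac12$, this gives $\E[b^2]\geq(\beta/200)^2$. Otherwise $\E[b^2]\geq\beta^2/2$. In both cases $\E[\|\x\|^2]\geq\mu^{1+\nu}/200^2$.

Taking whichever of the two games has the larger error proves part 1).

\textit{Faster growth.} Consider one cluster of the game in part 2), with action $x_t$, step-size $\alpha$, cost $f$ and own direction $u_t\in\R$. By the mean value theorem,
\begin{align*}
x_{t+1}=x_t-\alpha f'(\hat x_t)u_t^2,\qquad|\hat x_t-x_t|\leq\mu|u_t|.
\end{align*}
Choose $r\geq2\mu$ so large that $\alpha t^{-4}(2^{t-1}r)^\kappa\geq6$ for all $t\geq1$. Consider the event that $|x_1|\geq2r$ and $t^{-2}\leq|u_t|\leq2t$ for all $t\geq1$. Each of these independent conditions has positive probability, the first because $x_1$ is a continuous unbounded function of $u_0$. Their failure probabilities are summable, so the event has positive probability.

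On this event, $|x_t|\geq2^tr$ implies $|\hat x_t|\geq|x_t|/2$, and so
\begin{align*}
|x_{t+1}|\geq\alpha t^{-4}(|x_t|/2)^{1+\kappa}-|x_t|\geq2|x_t|.
\end{align*}
By induction, $|x_t|\geq2^tr$ for all $t\geq1$ with positive probability. This proves part 2).

\section{Conclusions}
The gradient-free tracking algorithm of Pang and Hu needs neither smooth costs nor similar step-sizes. In dissipative games with linearly growing gradients, its joint action converges in law. When the game is strongly monotone toward an NE, the worst-case limiting error has order $\amax+\mu^{1+\nu}$, whatever the ratios between the step-sizes. We have not optimized the dependence on the number of agents or on the networks. It also remains open whether the last iterate reaches this error at an explicit rate for all non-smooth games and all step-size ratios covered by Theorem~\ref{thm:main}.

\end{document}
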